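\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Faster than $\epsilon^{-4}$ in Any Dimension:\\
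A Zeroth-Order Optimizer Governed by the Clipped Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order optimizers fine-tune large language models (LLMs) with forward passes alone. The convergence theorem of HiZOO needs $\cO(d\epsilon^{-4})$ steps to reach an $\epsilon$-stationary point. Other analyses replace the dimension $d$ by the Hessian trace but keep the exponent $4$, while acceleration under a Lipschitz Hessian lowers the exponent but brings $d$ back. In this work, we improve on both bounds. If the expected loss has a $\rho$-Lipschitz Hessian, a restarted momentum version of the HiZOO step replaces the trace by the sum of the absolute eigenvalues, each \emph{clipped at $\sqrt{\rho\epsilon}$}. The method uses seven forward passes per step and $\cO(d)$ memory. The eigenvectors may be unknown and may rotate, and the minibatch noise only needs bounded variance. If the eigenvalues decay like $i^{-\alpha}$ with $\alpha>1$, the complexity is $\cO(\epsilon^{-7/2-1/(2\alpha)})$ in every dimension, and we prove that no algorithm improves it by more than a constant factor. The main tool is a dimension-free bound on how much a Lipschitz Hessian changes under a Gaussian perturbation.
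\end{abstract}

\section{Introduction}

Backpropagation accounts for much of the memory used to fine-tune an LLM. MeZO~\citep{mezo} avoids it by differencing the loss along a random direction. Because curvature varies widely between parameters, \citet{hizoo} proposed HiZOO, which draws that direction from $\cN(0,\Sigma_t)$ for an estimated diagonal inverse Hessian $\Sigma_t$. Their main theorem treats an $L$-smooth loss $\cL$ with initial gap $\Delta$ and gradient variance $\sigma^2$. If $\beta_\ell I\preceq\Sigma_t\preceq\beta_uI$, then after $T$ steps with perturbation scale $\mu$,\footnote{The noise term is printed in \citep{hizoo} as $\sigma^2/(T^{3/2}\beta_\ell)$. Summing their one-step inequality over all $T$ steps gives the term shown here, which agrees with the $\cO(\epsilon^{-4})$ complexity that they state.}
\begin{equation}\label{eq:source}
\EE\|\nabla\cL(\theta_{\rm out})\|^2
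=\cO\Big(\frac{L\Delta\max_t\tr\Sigma_t+\beta_u\sigma^2}{\beta_\ell\sqrt T}\Big)+\cO(\mu^2).
\end{equation}

However, $\tr\Sigma_t/\beta_\ell\ge d$, so \eqref{eq:source} gains nothing from heterogeneous curvature. Two improvements are available. One replaces $dL$ by the Hessian trace, so that flat directions are cheap. The other uses a Lipschitz Hessian, as the cubic Taylor remainder in the derivation of HiZOO's Hessian estimator does, to replace $L$ by $\sqrt{\rho\epsilon}$, so that sharp directions are cheap. The two arguments conflict. A Gaussian perturbation $\mu u$ has length about $\mu\sqrt d$, and the usual bound on its Taylor remainder is of order $\rho\mu^3d^{3/2}$.

We remove this conflict and obtain the rate in Table~\ref{tab:rates}. Our contributions are the following.
\begin{enumerate}
\item We prove that a Lipschitz Hessian with few large eigenvalues is stable under Gaussian perturbations, with no dependence on $d$ (Theorem~\ref{thm:stable}).
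\item We give an optimizer whose complexity is governed by the clipped spectrum (Theorem~\ref{thm:main}). Under decay $i^{-\alpha}$, the rate $d\,T^{-1/2}$ in \eqref{eq:source} becomes $T^{-4\alpha/(7\alpha+1)}$. Without a Lipschitz Hessian, the theorem still gives the trace rate, up to a logarithm added to the effective rank.
\item We prove a matching lower bound for the leading term. It holds for all randomized algorithms, even if they reuse minibatches (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{The leading number of forward passes is $\Delta\sigma^2\epsilon^{-4}$ times the factor shown. The $\nu_i$ are the absolute eigenvalues of $\nabla^2\cL(\theta)$. The middle rows result from inserting the minibatch two-point estimator into the cited analyses. The last row omits an additive term of order $\sqrt{\rho\epsilon}\log(1/\epsilon)$.}
\label{tab:rates}
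\medskip
\begin{tabular}{lccc}
\toprule
Analysis & Uses $\rho$ & Factor & Total if $\nu_i\le Li^{-\alpha}$\\
\midrule
ZO-SGD, HiZOO \citep{gl,hizoo} & no & $dL$ & $d\,\epsilon^{-4}$\\
Hessian trace \citep{dpzero,akiyama} & no & $\sup_\theta\sum_i\nu_i$ & $\epsilon^{-4}$\\
Momentum \citep{nigt,o2nc} & yes & $d\sqrt{\rho\epsilon}$ & $d\,\epsilon^{-7/2}$\\
Theorem~\ref{thm:main} & yes & $\sup_\theta\sum_i\min\{\nu_i,\sqrt{\rho\epsilon}\}$ & $\epsilon^{-7/2-1/(2\alpha)}$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Zeroth-order optimizers with weak dimension dependence}\quad
MeZO~\citep{mezo} and DPZero~\citep{dpzero} bound the Hessian by a matrix of small trace. HiSo~\citep{hiso} obtains a preconditioned trace if its Hessian estimate is accurate. The closest results are those of \citet{yue} and \citet{akiyama}. The first uses a Lipschitz Hessian and exact values, but its nonconvex complexity keeps a term linear in $d$. The second needs only a pointwise trace-norm bound, so the eigenvectors may rotate, but it is not accelerated. Our Lemma~\ref{lem:basic} builds on the use of the Gaussian Poincar\'e inequality in \citep{akiyama}.

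\textbf{Acceleration with a Lipschitz Hessian}\quad
Stochastic gradients give complexity $\epsilon^{-7/2}$ \citep{flz,nigt,o2nc}, and exact gradients give $\epsilon^{-7/4}$ \citep{lilin}. We borrow restarting and averaging from \citep{flz,lilin}, and exponentially distributed step lengths from \citet{scaling}. Variance reduction gives $d\epsilon^{-3}$ forward passes \citep{spider}, but it needs Lipschitz minibatch gradients, which we do not assume.

\textbf{Lower bounds}\quad
Chains of hidden directions underlie the bounds in \citep{carmon,arjevani}. \citet{xia} prove an $\Omega(d\epsilon^{-4})$ zeroth-order bound with Gaussian noise matched to the hidden signal, an idea that we also use. Their dimension must be polynomially large in $1/\epsilon$. Recursive constructions in low dimension are known for exact gradients \citep{ou}. Our construction gives the joint dependence on dimension, noise and accuracy in polylogarithmic dimension.

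\section{Methods}

We first define the effective dimension. We then describe the optimizer, the stability property behind it, and its convergence.

\subsection{Preliminaries}

We minimize $\cL(\theta)=\EE\,\cL(\theta;\cB)$ over $\RR^d$. Assumptions~\ref{ass:L}--\ref{ass:rho} say that $\cL$ is $L$-smooth with gap $\Delta$, that minibatch gradients have variance at most $\sigma^2$, and that $\nabla^2\cL$ is $\rho$-Lipschitz. We allow $\rho=\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm. We write $\|g\|_\Sigma^2=g^\top\Sigma g$. The letters $c,C$ denote positive absolute constants that may change between lines.

\begin{definition}[Effective dimension]
For a symmetric matrix $A$ with absolute eigenvalues $\nu_1(A)\ge\nu_2(A)\ge\cdots$, and for $\lambda>0$, let
\[
\ed_\lambda(A)=\sum_i\min\{\nu_i(A)/\lambda,\,1\},\qquad
d_\lambda=\sup_\theta\ed_\lambda(\nabla^2\cL(\theta)).
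\]
\end{definition}

The clipped trace $\lambda d_\lambda$ is at most $d\lambda$ and at most $\sup_\theta\|\nabla^2\cL(\theta)\|_*$.

\subsection{Restarted Zeroth-Order Momentum}

Algorithm~\ref{alg} alternates a HiZOO step with a momentum move. The preconditioner is held fixed during an epoch and is rescaled so that $\Sigma\preceq I$. It can be the current HiZOO estimate or simply $I$.

Restart rules usually test how far the iterate has moved. Here that distance is mostly harmless noise in flat directions. We instead measure the signal along five random directions that stay fixed during the epoch, as in the norm sketch of \citet{ams}. These directions can be regenerated from seeds.

Given a level $\lambda$, a number $r$ and small absolute constants $\kappa,c_0$, set
\begin{gather*}
\epsilon_0=c_0\epsilon,\qquad
N=\Big\lceil r\Big(\frac{\sigma^2}{\epsilon_0^2}+16\sqrt{\frac L\lambda}\Big)\Big\rceil,\qquad
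K=\Big\lceil\frac{\lambda\Delta}{\epsilon_0^2}\Big\rceil,\qquad
\beta=1-\frac1N,\\
\omega_t=\frac{1-\beta^{N-t+1}}{\Omega},\qquad
\Omega=\sum_{t=1}^N(1-\beta^{N-t+1})\ge N\beta^N\ge\frac N4 .
\end{gather*}

\begin{algorithm}[t]
\caption{Restarted zeroth-order momentum}\label{alg}
\begin{algorithmic}[1]
\State Draw $j^*$ uniformly from $\{1,\dots,K\}$
\Loop\Comment{One epoch}
\State Choose $0\prec\Sigma\preceq I$, then draw $v_1,\dots,v_5\sim\cN(0,I_d)$
\State $m\gets0$, $\bar\theta\gets0$, $s\gets0\in\RR^5$, $a\gets0$
\For{$t=1,\dots,N$}
\State Draw $e\sim\mathrm{Exp}(1)$, $v_0\sim\cN(0,I_d)$ and a batch $\cB$
\State $\theta\gets\theta-\frac{\kappa\beta e}{\lambda N}m$,\quad $\bar\theta\gets\bar\theta+\omega_t\theta$\Comment{Momentum move}
\State $\gamma_i\gets[\cL(\theta+\mu\Sigma^{1/2}v_i;\cB)-\cL(\theta;\cB)]/\mu$ for $i=0,\dots,5$
\State $g\gets\gamma_0\Sigma^{1/2}v_0$,\quad $\theta\gets\theta-\frac{4\kappa r}{\lambda N^2}g$,\quad $m\gets\beta m+g/N$\Comment{HiZOO step}
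\State $s\gets\beta s+(\gamma_1,\dots,\gamma_5)/N$,\quad $a\gets a+\frac r{N^2}\sum_{i=0}^5\gamma_i^2+\frac1N\|s\|^2$
\State \textbf{if} $a>(\epsilon_0/\kappa)^2$ \textbf{then} abort the epoch and start a new one at $\theta$
\EndFor
\State \textbf{if} this is the $j^*$-th epoch completed without an abort \textbf{then return} $(\bar\theta,\Sigma)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Hessian Stability under Gaussian Perturbations}

Lipschitz continuity alone bounds the change of the Hessian under a perturbation $\mu u$ by about $\rho\mu\sqrt d$. The next theorem removes $d$.

\begin{theorem}\label{thm:stable}
Let Assumptions~\ref{ass:L} and~\ref{ass:rho} hold with $\rho<\infty$. If $r\ge\max\{2,d_\lambda\}$ and $\rho\mu\sqrt r\le\lambda$, then for every $\theta$ and $u\sim\cN(0,I_d)$,
\[
\EE\|\nabla^2\cL(\theta+\mu u)-\nabla^2\cL(\theta)\|\le C(\lambda r\rho^2\mu^2)^{1/3}\le C\lambda .
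\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, first shows that the Hessian barely changes on a small subspace fixed in advance. The changes caused by two successive perturbations therefore act on nearly orthogonal subspaces. Their norms combine through a maximum instead of a sum.

\subsection{Convergence Analysis}

As in \citep{hizoo}, we regard $\mu$ as small. We state the theorem for the limit $\mu=0$, in which each $\gamma_i$ is a directional derivative of the minibatch loss.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa,c_0,C$ with the following property. Let Assumptions~\ref{ass:L}--\ref{ass:rho} hold, and suppose that
\[
\min\{L,\sqrt{\rho\epsilon}\}\le\lambda\le L,\qquad \epsilon^2\le\lambda\Delta,\qquad
r\ge\max\{d_\lambda,\ C\log(2+\sigma/\epsilon+L/\lambda)\}.
\]
However the preconditioners are chosen from the past, the output and the number $T$ of steps of Algorithm~\ref{alg} satisfy
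\begin{equation}\label{eq:main}
\EE\|\nabla\cL(\theta_{\rm out})\|_{\Sigma_{\rm out}}^2\le\epsilon^2,\qquad
\EE T\le Cr\Delta\Big(\frac{\lambda\sigma^2}{\epsilon^4}+\frac{\sqrt{L\lambda}}{\epsilon^2}\Big).
\end{equation}
In particular, $\EE\|\nabla\cL(\theta_{\rm out})\|^2\le\epsilon^2/\beta_\ell$ if every $\Sigma\succeq\beta_\ell I$. The choice $\Sigma=I$ gives $\beta_\ell=1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}. There we also show that, for each problem and all small enough $\mu>0$, both bounds hold up to constants with probability at least $3/4$.
\end{proof}

The choice $\lambda=L$ needs no Lipschitz Hessian and gives the trace rate, since $Ld_L=\sup_\theta\|\nabla^2\cL\|_*$. The choice $\lambda=\sqrt{\rho\epsilon}$ gives
\[
\EE T=\cO\big(r\Delta\,(\rho^{1/2}\sigma^2\epsilon^{-7/2}+L^{1/2}\rho^{1/4}\epsilon^{-7/4})\big).
\]
This is the sum of the first-order rates of \citep{nigt,lilin}, multiplied by the effective dimension. If a fixed summable sequence bounds the $\nu_i$, then $\lambda d_\lambda\to0$ as $\lambda\to0$. The complexity is then $o(\epsilon^{-4})$, uniformly in $d$.

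\section{Optimality}

A \emph{query} returns one value or one directional derivative of $\cL(\cdot;\cB)$ at any point. The batch may be new or may have been used before.

\begin{theorem}\label{thm:lower}
Let $\lambda\Delta\ge C\epsilon^2$, and let $k$ be an integer with $C\log^2(2+\lambda\Delta/\epsilon^2+\sigma^2/\epsilon^2)\le k\le d$. For every randomized algorithm that makes at most $c\,k\lambda\Delta\sigma^2/\epsilon^4$ queries, there is a problem on which
\[
\PP(\|\nabla\cL(\theta_{\rm out})\|>\epsilon)\ge0.9 .
\]
This problem depends on only $k$ coordinates and satisfies Assumptions~\ref{ass:L}--\ref{ass:rho} with $L=\lambda$ and $\rho=\lambda^2/\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These problems have $d_\lambda\le k$. Hence, at $\lambda=\min\{L,\sqrt{\rho\epsilon}\}$, the leading term of \eqref{eq:main} is optimal once the effective dimension exceeds the squared logarithm above.

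\begin{corollary}
Fix $\alpha>1$ and $L,\rho,\sigma,\Delta\in(0,\infty)$. Consider the problems of all dimensions that satisfy our assumptions and $\nu_i(\nabla^2\cL(\theta))\le Li^{-\alpha}$ for all $i,\theta$. As $\epsilon\to0$, the minimax expected number of queries needed for $\EE\|\nabla\cL(\theta_{\rm out})\|^2\le\epsilon^2$ is
\[
\Theta\big(\Delta\sigma^2L^{1/\alpha}\rho^{(\alpha-1)/(2\alpha)}\,\epsilon^{-7/2-1/(2\alpha)}\big),
\]
with constants depending only on $\alpha$.
\end{corollary}

\begin{proof}
Take $\lambda=\sqrt{\rho\epsilon}$. Comparison with an integral gives $d_\lambda\le\frac\alpha{\alpha-1}(L/\lambda)^{1/\alpha}$, and Theorem~\ref{thm:main} gives the upper bound. Conversely, by Markov's inequality, an algorithm with expected cost $T$ reaches gradient norm $2\epsilon$ within $4T$ queries with probability at least $1/2$. Apply Theorem~\ref{thm:lower} at accuracy $2\epsilon$ with $k=\lfloor(L/\lambda)^{1/\alpha}\rfloor$.
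\end{proof}

With exact values, \eqref{eq:main} gives $\cO(\epsilon^{-7/4-1/(2\alpha)})$ on the same class. For $\alpha>2$ this improves on the dimension-free $\cO(\epsilon^{-2})$ of \citep{akiyama}.

\section{Conclusion}

With a Lipschitz Hessian, each curvature direction contributes at most $\sqrt{\rho\epsilon}$ to the leading cost of stochastic zeroth-order optimization, and this can be achieved without knowing the directions. Our results are theoretical. They concern a modified optimizer whose parameters depend on the problem constants, and they do not show that HiZOO's diagonal estimate is accurate. We also do not claim that the second term of \eqref{eq:main} is optimal.

\begin{thebibliography}{99}\small
\bibitem[Akiyama(2026)]{akiyama} S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
\bibitem[Alon et al.(1999)]{ams} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. \emph{JCSS}, 1999.
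\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Burkholder(1988)]{burk} D. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 1988.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Cutkosky and Mehta(2020)]{nigt} A. Cutkosky, H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem[Cutkosky et al.(2023)]{o2nc} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Fang et al.(2018)]{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
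\bibitem[Fang et al.(2019)]{flz} C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. \emph{COLT}, 2019.
\bibitem[Ghadimi and Lan(2013)]{gl} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem[Li and Lin(2023)]{lilin} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{JMLR}, 2023.
\bibitem[Li et al.(2025)]{hiso} Z. Li, B. Ying, Z. Liu, C. Dong, H. Yang. Converge faster, talk less: Hessian-informed federated zeroth-order optimization. arXiv:2506.02370, 2025.
\bibitem[Malladi et al.(2023)]{mezo} S. Malladi et al. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.
\bibitem[Ou et al.(2026)]{ou} W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
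\bibitem[Pisier(1986)]{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[Xia and Yuan(2026)]{xia} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem[Yue et al.(2023)]{yue} P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. \emph{COLT}, 2023.
\bibitem[Zhang et al.(2024)]{dpzero} L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: Private fine-tuning of language models without backpropagation. \emph{ICML}, 2024.
\bibitem[Zhang and Cutkosky(2024)]{scaling} Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.
\bibitem[Zhao et al.(2025)]{hizoo} Y. Zhao, S. Dang, H. Ye, G. Dai, Y. Qian, I. Tsang. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. \emph{ICLR}, 2025.
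\end{thebibliography}

\appendix

\section{Detailed Convergence Analysis}\label{app:upper}

We work under three assumptions.

\begin{assumption}\label{ass:L}
$\cL$ is $C^2$, $\|\nabla^2\cL\|\le L$, and the initial value of $\cL$ exceeds $\inf\cL$ by at most $\Delta$.
\end{assumption}

\begin{assumption}\label{ass:sigma}
Each $\cL(\cdot;\cB)$ is $C^1$. For all $\theta$, $\EE\nabla\cL(\theta;\cB)=\nabla\cL(\theta)$ and $\EE\|\nabla\cL(\theta;\cB)-\nabla\cL(\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:rho}
$\nabla^2\cL$ is $\rho$-Lipschitz in operator norm, where $\rho\in(0,\infty]$.
\end{assumption}

For a random scalar, vector or matrix $X$, write $|X|_p=(\EE\|X\|^p)^{1/p}$. The symbol $Z_s$ denotes a $\cN(0,sI)$ vector. Until $\kappa$ is fixed, no constant $C$ depends on $\kappa\le1$.

\subsection{One Epoch}

\textbf{Normalization.} Condition on the starting point $\theta$ and the matrix $\Sigma$ of an epoch. Put
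\[
f(x)=\frac\lambda{\epsilon_0^2}\cL\Big(\theta+\frac{\epsilon_0}\lambda\Sigma^{1/2}x\Big),\qquad H=\nabla^2f,\qquad \tilde L=\frac L\lambda\ge1,\qquad\tilde\sigma=\frac\sigma{\epsilon_0}.
\]
Multiplication by the contraction $\Sigma^{1/2}$ does not increase singular values. Hence
\begin{equation}\label{eq:norm}
\|H\|\le\tilde L,\qquad\ed_1(H)\le r,\qquad\text{and either $H$ is $1$-Lipschitz or $\|H\|\le1$ everywhere.}
\end{equation}
In both cases $\|H(x+v)-H(x)\|\le2+\|v\|$. Let $h=\kappa/N$ and $\eta=4rh^2/\kappa$, so that $\eta/h=4r/N$. The choices of $N$ and $r$ give
\begin{equation}\label{eq:par}
r\tilde\sigma^2\le N,\quad \tilde L\eta^2\le h^2,\quad N\eta^2\le rh^2,\quad N\eta\le1,\quad \log(N+1)\le r,\quad r\ge4.
\end{equation}
Starting from $y_0=p_0=0$, the epoch reads
\[
x_t=y_{t-1}-\tfrac{\beta e_t}Np_{t-1},\qquad\gamma_t=\ip{u_t}{G_t},\qquad y_t=x_t-\eta\gamma_tu_t,\qquad p_t=\beta p_{t-1}+h\gamma_tu_t .
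\]
Here $u_t\sim\cN(0,I)$, and $G_t$ is the minibatch gradient of $f$ at $x_t$, with variance at most $\tilde\sigma^2$. Let $V$ be the $d\times5$ matrix of fixed directions, and define
\[
S_t=h\sum_{i\le t}\beta^{t-i}G_i,\qquad M_t=\sum_{i\le t}\Big(rh^2G_iG_i^\top+\frac1NS_iS_i^\top\Big).
\]
The epoch aborts at the first $t$ with
\begin{equation}\label{eq:test}
rh^2\sum_{i\le t}\gamma_i^2+\tr(V^\top M_tV)>1.
\end{equation}
Let $\tau\le N$ be its last step, let $\cC$ be the event that it completes, and put $\bar x=\sum_t\omega_tx_t$. The number of tests passed is $\tau^*=N$ on $\cC$ and $\tau^*=\tau-1$ otherwise.

For the analysis, we continue the recursion to $t=N$ even after an abort. This \emph{free trajectory} is independent of $V$. The event $\{t\le\tau\}$ is determined by $V$ and the steps before $t$, so we may take conditional expectations term by term in sums over $t\le\tau$. All iterates have finite second moments, since $\nabla f$ is Lipschitz.

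\textbf{Quadratic model.} Let $H_0$ keep the eigenvalues of $H(0)$ of absolute value above $1$ and set the others to zero. Define
\[
Q(x)=f(0)+\ip{\nabla f(0)}x+\tfrac12x^\top H_0x,\qquad R=f-Q.
\]
Let $\Pi$ project onto the span of $\nabla f(0)$ and the range of $H_0$. Then $\tr\Pi\le r+1$ and $\Pi\nabla Q=\nabla Q$. For fixed $G$,
\begin{equation}\label{eq:four}
\EE\|\ip uG\Pi u\|^2=\|G\|^2\tr\Pi+2\|\Pi G\|^2\le2r\|G\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\cK=\frac1N\EE\sum_{t\le\tau}\|\Pi p_t\|^2,\qquad
\cV=rh^2\,\EE\sum_{t\le\tau}\|G_t\|^2,\qquad
\cE=\frac1N\EE\sum_{t\le\tau}\|\nabla R(x_t)\|^2 .
\]
Lemma~\ref{lem:local} below gives $\cE\le C$ and $\EE|R(x_\tau)|\le C$.

\emph{Step 1: momentum moves.} By \eqref{eq:four}, given $x_t$ and the past,
\[
\EE\|\Pi p_t\|^2\le\beta^2\|\Pi p_{t-1}\|^2+2h\beta\ip{\nabla f(x_t)}{\Pi p_{t-1}}+2rh^2\EE\|G_t\|^2.
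\]
Summing over $t\le\tau$ and using $1-\beta^2\ge1/N$, we get
\[
\cK\le2h\beta\,\EE\sum_{t\le\tau}\ip{\nabla f(x_t)}{\Pi p_{t-1}}+2\cV .
\]
For a polynomial $\varphi$ and $e\sim\mathrm{Exp}(1)$, integration by parts gives $\EE\varphi(e)-\varphi(0)=\EE\varphi'(e)$. Therefore
\begin{equation}\label{eq:s1}
\EE\sum_{t\le\tau}[Q(x_t)-Q(y_{t-1})]
=-\frac\beta N\EE\sum_{t\le\tau}\ip{\nabla Q(x_t)}{\Pi p_{t-1}}
\le-\frac{\cK}{2\kappa}+\frac\cV\kappa+\sqrt{\cE\cK}.
\end{equation}

\emph{Step 2: HiZOO steps.} Given $x_t$, \eqref{eq:four} and $H_0\preceq\tilde L\Pi$ give
\[
\EE[Q(y_t)-Q(x_t)]\le-\tfrac\eta2\|\nabla f(x_t)\|^2+\tfrac\eta2\|\nabla R(x_t)\|^2+\eta^2\tilde Lr\,\EE\|G_t\|^2 .
\]
Use $\|\nabla f(x_t)\|^2\ge\EE\|G_t\|^2-\tilde\sigma^2$ and \eqref{eq:par} to obtain
\begin{equation}\label{eq:s2}
\EE\sum_{t\le\tau}[Q(y_t)-Q(x_t)]\le-\frac{2\cV}\kappa+2+\cE+\cV .
\end{equation}
By Lemma~\ref{lem:step}, Cauchy--Schwarz and \eqref{eq:par},
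\[
\EE|R(y_\tau)-R(x_\tau)|\le\EE\sum_{t\le\tau}|R(y_t)-R(x_t)|\le\sqrt{\cE\cV}+C\cV .
\]
Add this bound and $\EE|R(x_\tau)|\le C$ to \eqref{eq:s1} and \eqref{eq:s2}. For small enough $\kappa$,
\begin{equation}\label{eq:descent}
\delta_f:=\EE[f(0)-f(y_\tau)]\ge\frac{\cK+\cV}{4\kappa}-C .
\end{equation}

\emph{Step 3: the probability of an abort.} We have
$S_t-\Pi p_t=h\sum_{i\le t}\beta^{t-i}(G_i-\gamma_i\Pi u_i)$.
Each bracket has conditional mean $(I-\Pi)\nabla R(x_i)$ and second moment at most $Cr\EE\|G_i\|^2$. Insert the indicators $\one\{i\le\tau\}$ and separate the means from the martingale part. This gives
\[
\EE[\|S_t-\Pi p_t\|^2\one\{t\le\tau\}]\le2\kappa^2\cE+C\cV,\qquad\text{so}\qquad\EE\tr M_\tau\le C(\cK+\cV+\kappa^2).
\]
On the free trajectory, let $t_0\ge0$ be the last time with $\tr M_{t_0}\le1/40$. It is independent of $V$, so Markov's inequality gives $\PP(\tr(V^\top M_{t_0}V)>1/2)\le1/4$. If $\tr M_\tau\le1/40$, then $M_\tau\preceq M_{t_0}$. The first sum in \eqref{eq:test} has mean $\cV$ at $t=\tau$. Hence
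\[
\PP(\text{abort})\le\tfrac14+2\cV+40\,\EE\tr M_\tau\le\tfrac14+C_1(\cK+\cV+\kappa^2)
\]
for an absolute $C_1$. Insert \eqref{eq:descent}, and now fix $\kappa$ so small that
\begin{equation}\label{eq:abort}
\PP(\text{abort})\le\tfrac12+\kappa'\delta_f,\qquad\kappa'=4C_1\kappa\le1.
\end{equation}

\emph{Step 4: completed epochs.} Since $\nabla Q$ is affine,
\[
\nabla f(\bar x)=\sum_t\omega_tG_t-\sum_t\omega_t(G_t-\nabla f(x_t))-\sum_t\omega_t\nabla R(x_t)+\nabla R(\bar x).
\]
The first sum equals $(h\Omega N)^{-1}\sum_tS_t$, so on $\cC$ its norm is at most $4(\tr M_{\tau^*})^{1/2}/\kappa$. On the free trajectory, the second sum has second moment at most $16\tilde\sigma^2/N\le16$. Lemma~\ref{lem:local} now gives an absolute $C_2$ with
\begin{equation}\label{eq:quiet}
\EE[\|\nabla f(\bar x)\|^2\one_\cC]\le C_2/\kappa^2 .
\end{equation}

\emph{Step 5: summing over epochs.} Continue the algorithm until $K$ epochs have completed, and let $n$ be the total number of epochs. For an integer $m$, sum \eqref{eq:abort} over the first $n\wedge m$ epochs. The decreases telescope to at most $\lambda\Delta/\epsilon_0^2\le K$, so
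\[
\EE[n\wedge m]\le K+\tfrac12\EE[n\wedge m]+K .
\]
Thus $\EE n\le4K$ and $\EE T\le4KN$, which is the claimed bound. The output is uniform among the $K$ completed epochs. Summing \eqref{eq:quiet} over the $n$ epochs and undoing the normalization gives
\[
\EE\|\nabla\cL(\theta_{\rm out})\|^2_{\Sigma_{\rm out}}\le\frac{\EE n}K\cdot\frac{C_2\epsilon_0^2}{\kappa^2}\le\epsilon^2
\]
for $c_0=\min\{1,\kappa/(2\sqrt{C_2})\}$.
\end{proof}

\textbf{Positive $\mu$.} Let the preconditioners be fixed, or continuous functions of the past iterates. Couple the runs for all $\mu$ through the same random draws. At $\mu=0$, the left side of \eqref{eq:test} almost surely differs from $1$: given the free trajectory, it is either zero or has a continuous law. The run is finite and the minibatch losses are $C^1$. So, almost surely, all sufficiently small $\mu$ give the same aborts, and the outputs converge. By Markov's inequality, for all small enough $\mu$ we have $\|\nabla\cL(\theta_{\rm out})\|_{\Sigma_{\rm out}}\le3\epsilon$ and $T\le40KN$ with probability at least $3/4$.

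\subsection{The Quadratic Model Is Accurate along an Epoch}

We split each estimate into an isotropic part and a short part. Write $G_t=\|G_t\|w_t$ with $\|w_t\|=1$, and put $\xi_t=\ip{u_t}{w_t}$. Draw an independent $\xi_t'\sim\cN(0,1)$, and set
\begin{equation}\label{eq:split}
u_t'=u_t+(\xi_t'-\xi_t)w_t,\qquad\zeta_t=\xi_t(\xi_t-\xi_t'),\qquad\text{so that}\qquad\gamma_tu_t=\gamma_tu_t'+\zeta_tG_t .
\end{equation}
Given the past, $G_t$ and $\xi_t$, the vector $u_t'$ is standard Gaussian. The scalar $\zeta_t$ is independent of the past and $G_t$, and it has mean $1$ and finite moments.

\begin{lemma}\label{lem:local}
The following quantities are at most $C$:
\[
\EE\tr M_{\tau^*},\qquad\EE\max_{t\le\tau}|R(x_t)|,\qquad\EE\max_{t\le\tau}\|\nabla R(x_t)\|^2,\qquad\EE[\|\nabla R(\bar x)\|^2\one_\cC].
\]
\end{lemma}

\begin{proof}
Put $J^2=\tr M_{\tau^*}$ and let $B>0$. If $J>B$, then the first matrix $M$ on the free trajectory with trace above $B^2$ satisfies $\tr(V^\top MV)\le1$. Given $M$,
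\[
\EE\exp(-\tr(V^\top MV))=\det(I+2M)^{-5/2}\le(1+2B^2)^{-5/2}.
\]
Thus $\PP(J>B)\le CB^{-5}$, which proves the first claim.

Let $b=1+(\frac1N\sum_{j\le N}e_j^2)^{1/2}$. By Jensen's inequality, each moment of $b$ is bounded uniformly in $N$. Unrolling the recursion gives
\[
x_t=-h\sum_{i<t}a_{it}\gamma_iu_i,\qquad0\le a_{it}=\frac\eta h+\frac1N\sum_{j=i+1}^te_j\beta^{j-i}\le b .
\]
For $t\le\tau$, \eqref{eq:split} and \eqref{eq:test} give $x_t=W_t+z_t$, where
\[
W_t=-h\sum_{i<t}a_{it}\gamma_i\one\Big\{rh^2\sum_{j\le i}\gamma_j^2\le1\Big\}u_i',\qquad
z_t=-\eta\sum_{i<t}\zeta_iG_i-\frac\beta N\sum_{j\le t}e_jq_{j-1},
\]
and $q_j=h\sum_{i\le j}\beta^{j-i}\zeta_iG_i$.

\emph{The isotropic part.} Given all the $e_j$, Lemma~\ref{lem:taylor} applies to each of $W_1,\dots,W_N$ and to $\sum_t\omega_tW_t$. Taking a maximum over these $N+1$ points costs a factor $(N+1)^{1/r}\le3$ in $L^r$. So the maxima of $|R|$, $\|\nabla R\|$ and $\|\nabla^2R\|$ over them are bounded by $C$ in $L^4$.

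\emph{The short part.} Let $D=\max_{t\le\tau}\|z_t\|$ and $G_i^B=G_i\one\{\tr M_i\le B^2\}$. Then $G_i^B$ is determined before $\zeta_i$ is drawn, and $rh^2\sum_i\|G_i^B\|^2\le B^2$. On $\{J\le B\}$, Cauchy--Schwarz and $N\eta^2\le rh^2$ give $D\le D_B$, where
\[
D_B=\Big(rh^2\sum_i\zeta_i^2\|G_i^B\|^2\Big)^{1/2}+bB
+b\Big(\frac1N\sum_{j\le N}\Big\|h\sum_{i\le j}\beta^{j-i}(\zeta_i-1)G_i^B\Big\|^2\Big)^{1/2}.
\]
For predictable weights with $\sum_ia_i^2\le B^2$ and $p\ge2$, Jensen's inequality gives
\[
\EE\Big(\sum_i\zeta_i^2a_i^2\Big)^{p/2}\le B^{p-2}\,\EE\sum_i|\zeta_i|^pa_i^2\le B^p\,\EE|\zeta_1|^p,
\]
and the same holds for $\zeta_i-1$. Apply this with $p=80$, together with Burkholder's inequality for each $j$, then Minkowski's and H\"older's inequalities. We get $|D_B|_{40}\le CB$. Splitting according to the dyadic size of $J$,
\[
\EE D^4\le|D_1|_{40}^4+\sum_{j\ge1}|D_{2^j}|_{40}^4\,\PP(J>2^{j-1})^{9/10}\le C\sum_{j\ge0}2^{4j-4.5j}\le C .
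\]

Finally, for $\|z\|\le D$, \eqref{eq:norm} gives
\begin{align*}
\|\nabla R(W+z)\|&\le\|\nabla R(W)\|+(\|\nabla^2R(W)\|+2+D)D,\\
|R(W+z)|&\le|R(W)|+\|\nabla R(W)\|D+(\|\nabla^2R(W)\|+2+D)D^2 .
\end{align*}
These bounds apply to each $x_t$ with $t\le\tau$, and to $\bar x$ on $\cC$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:step}
Given $x_t$ and $G_t$, we have $\EE|R(y_t)-R(x_t)|\le\eta\|G_t\|\|\nabla R(x_t)\|+Cr\tilde L\eta^2\|G_t\|^2$.
\end{lemma}

\begin{proof}
The linear term of $R$ at $x_t$ gives the first summand by Cauchy--Schwarz. Let $g(z)=R(x_t+z)-R(x_t)-\ip{\nabla R(x_t)}z$. Its Hessian has norm at most $2\tilde L$, and trace norm at most $10r\tilde L$ by Lemma~\ref{lem:spec}. By \eqref{eq:split}, $y_t-x_t=Z+z$ with $Z=-\eta\gamma_tu_t'$ and $z=-\eta\zeta_tG_t$. Moreover,
\[
|g(Z+z)|\le|g(Z)|+\|\nabla g(Z)\|^2/\tilde L+2\tilde L\|z\|^2 .
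\]
Given $\gamma_t$, apply Lemma~\ref{lem:basic} with $k=r$, $p=2$, $a=10\tilde L$ and $s=\eta^2\gamma_t^2$. Then use $\EE\gamma_t^2=\|G_t\|^2$ and $\EE\zeta_t^2=4$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $W=\sum_{i\le n}a_iu_i'$ for a filtration $(\mathcal F_i)$. Suppose that $a_i$ is $\mathcal F_{i-1}$-measurable, and that $u_i'$ is an $\mathcal F_i$-measurable standard Gaussian vector independent of $\mathcal F_{i-1}$. If $\sum_ia_i^2\le b^2/r$ for a constant $b\ge1$, then
\[
|\nabla^2R(W)|_r\le Cb,\qquad|\nabla R(W)|_r\le Cb^2,\qquad|R(W)|_r\le Cb^3 .
\]
\end{lemma}

\begin{proof}
We use only \eqref{eq:norm}, $\operatorname{rank}H_0\le r$ and $\|H(0)-H_0\|\le1$. These properties survive replacing $f(x)$ by $f(bx)/b^3$ and $H_0$ by $H_0/b$. So take $b=1$.

For every $z$ and $s\le1/r$,
\begin{equation}\label{eq:t2}
|\nabla^2R(z+Z_s)-\nabla^2R(z)|_r\le C .
\end{equation}
This is immediate if $\|H\|\le1$. Otherwise it follows from Theorem~\ref{thm:stable} and Lemma~\ref{lem:tools}(a).

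Put $n(z)=1+\|\nabla^2R(z)\|$. Then $|n(z+v+Z_s)|_r\le Cn(z)$ for $\|v\|\le1$, and Lemma~\ref{lem:spec} gives $\|\nabla^2R\|_*\le6rn$. Apply Lemma~\ref{lem:basic} to $R(z+\cdot)$ minus its affine part at $0$, with $k=p=r$ and $a=Cn(z)$. This gives
\begin{equation}\label{eq:t1}
|\nabla R(z+Z_s)-\nabla R(z)|_r\le Cn(z),\qquad
|R(z+Z_s)-R(z)|_r\le Cn(z)+C\|\nabla R(z)\| .
\end{equation}
Taking $z=0$ proves the three claims for $Z_{1/r}$.

For general $W$, let $W^+=W+(1/r-\sum_ia_i^2)^{1/2}u''$ with a fresh standard Gaussian $u''$. For each $y$, the process
\[
\exp\Big(\mathrm i\sum_{i\le j}a_i\ip y{u_i'}+\tfrac12\|y\|^2\sum_{i\le j}a_i^2\Big)
\]
is a bounded martingale. It follows that $W^+\sim\cN(0,I/r)$. Apply \eqref{eq:t2} and \eqref{eq:t1} at $z=W$, conditionally on $\mathcal F_n$. The triangle inequality transfers the bounds from $W^+$ to $W$, first for the Hessian, then for the gradient, and then for the value.
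\end{proof}

\subsection{Hessian Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By rescaling, consider a function $f$ whose Hessian $H$ is $1$-Lipschitz and satisfies $\ed_1(H)\le r$. Define
\[
m(s)=\sup_x\EE\|H(x+Z_s)-H(x)\| .
\]
We must show that $m(s)\le C(rs)^{1/3}$ for $s\le1/r$. Put $\delta=(rs)^{1/3}\le1$ and $k=r/\delta$, so that $ks=\delta^2$.

\emph{One direction.} Fix $x$ and a unit vector $w$. Let $g(z)$ be $f(x+z+\delta w)-f(x+z)$ minus its affine part at $z=0$. Then $\|\nabla^2g\|\le\delta$ everywhere, and Lemma~\ref{lem:spec} gives $\|\nabla^2g\|_*\le8r=8k\delta$. Lemma~\ref{lem:basic} with $a=8\delta$ and $p=2$ gives $\EE\|\nabla g(Z_s)\|\le C\delta^2$. By Taylor's theorem,
\[
\|\nabla g(z)-\delta(H(x+z)-H(x))w\|\le\delta^2\qquad\text{for all }z.
\]
Hence $\EE\|(H(x+Z_s)-H(x))w\|\le C\delta$.

\emph{One subspace.} Let $P$ be a fixed orthogonal projection of rank at most $4k$. The unit sphere of its range has a $1/2$-net with at most $5^{4k}$ points. For each unit $w$, the map $z\mapsto\|(H(x+z)-H(x))w\|$ is $1$-Lipschitz. Lemma~\ref{lem:tools}(b) gives
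\begin{equation}\label{eq:sub}
\EE\|(H(x+Z_s)-H(x))P\|\le C\delta+C\sqrt{ks}\le C\delta .
\end{equation}

\emph{Doubling the variance.} Let $Z,Z'$ be independent copies of $Z_s$, and put
\[
X=H(x+Z)-H(x),\qquad Y=H(x+Z+Z')-H(x+Z).
\]
Let $P$ project onto the eigenvectors of $X$ with absolute eigenvalue above $\delta$, and let $P^\perp=I-P$. By Lemma~\ref{lem:spec}, $P$ has rank at most $4k$. It depends only on $Z$, so \eqref{eq:sub} gives $\EE\|YP\|\le C\delta$. Now
\[
X+Y=(PXP+P^\perp YP^\perp)+P^\perp XP^\perp+YP+PYP^\perp .
\]
The first bracket is block diagonal. Therefore
\[
\|X+Y\|\le\max\{\|X\|,\|Y\|\}+\delta+2\|YP\| .
\]
By the Poincar\'e inequality,
\[
\EE\max\{\|X\|,\|Y\|\}\le m(s)+\EE\big|\|X\|-\EE\|X\|\big|+\EE\big|\|Y\|-\EE[\|Y\|\mid Z]\big|\le m(s)+2\sqrt s .
\]
Since $\sqrt s\le\delta$, we obtain $m(2s)\le m(s)+C(rs)^{1/3}$. Apply this at $s/2,s/4,\dots$. The errors form a geometric series, and $m(2^{-j}s)\le\sqrt{2^{-j}sd}\to0$.
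\end{proof}

\begin{lemma}\label{lem:basic}
Let $2\le p\le k$. Let $g$ be $C^2$ with bounded Hessian, $g(0)=0$ and $\nabla g(0)=0$. Suppose that, for all $0\le s'\le s$ and $\|v\|\le\sqrt{ks}$,
\[
|\nabla^2g(v+Z_{s'})|_p\le a,\qquad\big|\|\nabla^2g(v+Z_{s'})\|_*\big|_p\le ka .
\]
Then $|\nabla g(Z_s)|_p\le Ca\sqrt{ks}$ and $|g(Z_s)|_p\le Caks$.
\end{lemma}

\begin{proof}
Put $\ell=\sqrt{ks}$ and $\phi(v)=\EE g(v+Z_s)-g(v)$. The heat equation gives $\phi(v)=\frac12\int_0^s\EE\tr\nabla^2g(v+Z_{s'})\,ds'$. On the ball of radius $\ell$ we therefore have $|\phi|\le a\ell^2/2$, and also $\|\nabla^2\phi\|\le2a$. Taylor's theorem in the direction of $\nabla\phi(0)$ gives
\[
\|\EE\nabla g(Z_s)\|=\|\nabla\phi(0)\|\le2a\ell .
\]
The Poincar\'e inequality and $\|A\|_F^2\le\|A\|\|A\|_*$ bound the total variance of $\nabla g(Z_s)$ by $a^2\ell^2$. So $\EE\|\nabla g(Z_s)\|\le3a\ell$. Apply Lemma~\ref{lem:tools}(a) first to $\|\nabla g\|$ and then to $g$, using $\sqrt{ps}\le\ell$ and $\EE g(Z_s)=\phi(0)$.
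\end{proof}

\begin{lemma}\label{lem:spec}
If $\ed_1(A),\ed_1(B)\le r$, then $\|A-B\|_*\le2r(\|A-B\|+3)$. For $0<\delta\le1$, at most $4r/\delta$ singular values of $A-B$ exceed $\delta$.
\end{lemma}

\begin{proof}
Split both spectra at absolute value $1$. This gives $A-B=X+Y$ with $\operatorname{rank}X\le2r$, $\|Y\|\le2$ and $\|Y\|_*\le2r$. The first claim follows from $\|X\|\le\|A-B\|+2$. At most $2r/\delta$ singular values of $Y$ exceed $\delta$, and Weyl's inequality gives the second claim.
\end{proof}

\begin{lemma}[Standard inequalities \citep{pisier,burk}]\label{lem:tools}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] If $F$ is locally Lipschitz with polynomial growth, then $|F(Z_s)-\EE F(Z_s)|_p\le C\sqrt{ps}\,|\nabla F(Z_s)|_p$. For $p=2$ the factor can be taken to be $\sqrt s$ (Poincar\'e).
\item[(b)] If $F_1,\dots,F_n$ are $1$-Lipschitz, then $\EE\max_jF_j(Z_s)\le\max_j\EE F_j(Z_s)+C\sqrt{s\log n}$.
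\item[(c)] Martingale differences $d_i$ in a Hilbert space satisfy $|\sum_id_i|_p\le(p-1)\,|(\sum_i\|d_i\|^2)^{1/2}|_p$ (Burkholder).
\end{enumerate}
\end{lemma}

\section{Details about the Lower Bound}\label{app:lower}

Notation in this appendix is local, and the starting point is $0$. The hard problem makes an algorithm estimate $n$ hidden vectors in turn. All of them use the same coordinates, and a binary counter records which one is active.

\subsection{Construction}

Let $n=2^\ell\ge2$, $p=\lfloor k/(2\ell)\rfloor$ and $k_0=k-p\ell\ge k/2$. Write $x=(x_0,\dots,x_\ell)$ with $x_0\in\RR^{k_0}$ and $x_i\in\RR^p$ for $i\ge1$. Let $q(z)=\sqrt{1+\|z\|^2}$ and $\pi=\nabla q$, so that $\|\pi\|<1$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
w_i=2^{3i/4},\qquad D_0=4,\qquad D_i=2D_{i-1}+4w_i+24\le C2^i,
\]
\[
\phi(a)=4\int_{-\infty}^a\chi(t+2)\chi(2-t)\,dt,\qquad
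\psi_i(a)=4\int_{-\infty}^a\chi(t)\chi(w_i+2-t)\,dt .
\]
Then $0\le\phi\le16$, with $\phi'=4$ on $[-1,1]$. Likewise $0\le\psi_i\le4w_i+8$, with $\psi_i'=4$ on $[1,w_i+1]$.

Take a complete binary tree with leaves $1,\dots,n$ in order. An internal node gets the index of the last leaf of its left subtree. Leaf $j$ has a secret $v_j\sim\cN(0,I/k_0)$, and internal node $j$ has a secret $u_j$ uniform on the unit sphere of $\RR^p$. All secrets are independent.

Each subtree defines two functions $(g,e)$. For leaf $j$, set
\[
b_j=\ip{v_j}{\pi(x_0)},\qquad g=-b_j,\qquad e=\chi_j:=\chi(20b_j-1).
\]
For internal node $j$ at height $i$, with left and right subtrees $A$ and $B$, set
\begin{gather*}
a_j=\ip{u_j}{x_i}-\tfrac12q(x_i),\qquad\vartheta_j=\chi((a_j-1)/w_i),\qquad e=\vartheta_je^B,\\
g=(1-\vartheta_j)(g^A-\phi(a_j)e^A)+\vartheta_j(g^B-D_{i-1}-16)-\psi_i(a_j).
\end{gather*}
Let $\omega_j$ be the product, along the path from the root to leaf $j$, of $1-\vartheta$ at left turns and $\vartheta$ at right turns. With $(g,e)$ taken at the root and $\varsigma>0$, define
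\[
f=\sum_{i=0}^\ell q(x_i)+g,\qquad F(x;\xi)=f(x)-\varsigma\sum_{j=1}^n\omega_j(x)\ip{\xi_j}{\pi(x_0)} .
\]
A batch $\xi$ consists of independent vectors $\xi_j\sim\cN(0,I_{k_0})$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
g=U-\sum_{j\le n}\omega_jb_j-\sum_{j<n}\omega_j\phi(a_j)\chi_j,\qquad e=\omega_n\chi_n,
\end{equation}
where $U=0$ at leaves and $U=(1-\vartheta_j)U^A+\vartheta_j(U^B-D_{i-1}-16)-\psi_i(a_j)$ at internal nodes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scaling.} Let $C_3$ be the constant of Lemma~\ref{lem:geom}, and put $s=20C_3\epsilon/\lambda$. Use
\[
\cL(\theta;\xi)=20\epsilon s\,F(\theta/s;\xi),\qquad\varsigma^2=\frac{\sigma^2}{400C_3^2k\epsilon^2},
\]
on the first $k$ coordinates. Let $n$ be the largest power of two not exceeding $\lambda\Delta/(400C_3^2\epsilon^2)$. If every $\|v_j\|\in[0.9,1.1]$, Lemma~\ref{lem:geom} shows that this problem satisfies the assumptions. It also shows that $e(\theta/s)=1$ at every $\epsilon$-stationary point.

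Let $N_0=1+\lfloor k_0^2\varsigma^2/6400\rfloor$. Then $nN_0>c\,k\lambda\Delta\sigma^2/\epsilon^4$. Count the output as a last query, and divide the queries into at most $n$ consecutive stages of length $N_0$.

\emph{A truncated oracle.} In stage $j$, answer queries after replacing by zero every $\vartheta$, $\psi$ and $\chi_l$ term that belongs to a node or leaf of index $l\ge j$. The path to a leaf $l>j$ turns right at node $l-1$, so this makes $\omega_l=0$. By \eqref{eq:unroll}, the truncated function has the form
\begin{equation}\label{eq:trunc}
K_j(x)-\sum_{l\le j}\tilde\omega_l(x)\ip{v_l+\varsigma\xi_l}{\pi(x_0)},
\end{equation}
where $K_j$ and the $\tilde\omega_l$ involve only secrets of index below $j$.

Call a query in stage $j$ \emph{safe} if $b_j<1/20$ and $a_l<0$ for all $l\ge j$. Near a safe query, the truncated function equals $F$, and $e=0$. It therefore suffices to show that all queries are safe when the truncated oracle is used. In that event the true oracle produces the same run.

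A query in stage $j$ is independent of $u_l$ for $l\ge j$. The event $a_l\ge0$ requires $u_l$ to have correlation at least $1/2$ with a fixed direction. Its probability is at most $\exp(-p/8)$.

To bound $b_j$, condition on all randomness except $v_j$ and the components $\xi_j$ of the batches. Earlier stages do not involve these variables. By \eqref{eq:trunc}, a value or directional derivative in stage $j$ reveals one linear functional of $v_j+\varsigma\xi_j$. Orthogonalize it against the earlier functionals from the same batch. It then reveals either nothing new, or $\ip y{v_j}/\varsigma$ plus fresh $\cN(0,1)$ noise for a known unit vector $y$. At most $N_0-1$ such observations precede any query of the stage. Lemma~\ref{lem:post} gives $\PP(b_j\ge1/20)\le2\exp(-k_0/12800)$.

\emph{Union bound.} Each $\|v_j\|$ lies outside $[0.9,1.1]$ with probability at most $2\exp(-ck_0)$. Put $\Lambda=\log(2+\lambda\Delta/\epsilon^2+\sigma^2/\epsilon^2)$. There are at most $k\exp(C\Lambda)$ bad events, and $p\ge k/(4\Lambda)-1$. If $k/\Lambda^2$ exceeds a large enough constant, their total probability is at most $0.1$. So, with probability at least $0.9$, the problem is admissible and the algorithm fails. Averaging gives one admissible choice of secrets with failure probability at least $0.9$.
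\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:geom}
Suppose that every $\|v_j\|\in[0.9,1.1]$. There is an absolute $C_3\ge1$ such that:
\begin{enumerate}
\item[(i)] $f(0)-\inf f\le C_3n$;
\item[(ii)] $\|\nabla^2f\|,\|\nabla^3f\|\le C_3$, and $\operatorname{Cov}(\nabla F)\preceq C_3^2\varsigma^2I_k$;
\item[(iii)] $\|\nabla f(x)\|\le1/20$ implies $e(x)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction, $0\le e\le1$ and $2-D_i\le g\le2$ at height $i$. Also, $q$ is smallest at $0$.

(ii) At a node of height $i$ we have $\|\nabla^ma\|\le Cq^{1-m}$ for $m=1,2,3$. Moreover $\chi'(t)\le C\max\{t,0\}$ and $a\le q$. The chain rule gives
\[
\|\nabla\vartheta\|\le C/w_i,\qquad\|\nabla^2\vartheta\|,\ \|\nabla^3\vartheta\|\le C/w_i^2 .
\]
Suppose that functions $h_j$ have derivatives of orders $0$ to $3$ bounded by $1$. Forming $\sum_j\omega_jh_j$ one level at a time shows that its derivatives of these orders are at most $\prod_i(1+C/w_i)\le C$. This bounds the two sums in \eqref{eq:unroll}. Taking $h_j=\ip{y_j}{\pi(x_0)}$ for arbitrary unit vectors $y_j$ gives $\sum_j\|\partial_z(\omega_j\pi(x_0))\|\le C$ for each unit $z$. This bounds the covariance.

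For $U$, induction gives $|U|\le D_i$ and $\|\nabla U\|\le C\sum_{l\le i}(1+D_l/w_l)\le C2^{i/4}$. Let $B_i$ bound its second and third derivatives at height $i$. For $m=2,3$, the forms $(1-\vartheta)\nabla^mU^A+\vartheta\nabla^mU^B$ and $\nabla^m\psi_i(a)$ act on orthogonal subspaces. Their difference therefore has norm at most $\max\{B_{i-1},C\}$. The remaining Leibniz terms are at most $C(D_i/w_i^2+2^{i/4}/w_i+B_{i-1}/w_i)$. Hence
\[
B_i\le\max\{B_{i-1},C\}+C2^{-i/2}(1+B_{i-1}),
\]
and $B_i$ stays bounded. The terms $q(x_i)$ also act on orthogonal subspaces.

(iii) We prove a stronger claim by induction on the height $i$. For every $t\ge0$, if $\Phi=\sum_{l\le i}q(x_l)+g-te$ has gradient norm at most $1/20$ at a point, then $e=1$ there.

At a leaf, $\nabla\Phi=\pi-w(v-b\pi)$ for some $w\ge1/q$. Suppose that $b<1/10$. We have
\[
\ip v{\nabla\Phi}=b-w(\|v\|^2-b^2),\qquad|\ip v{\nabla\Phi}|<1/10 .
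\]
Since $|b|\le\|v\|$, this gives $b>-1/10$, and then $w\le0.2/0.8=1/4$. So $q\ge4$ and $\|\pi\|>0.9$. It follows that $\|\nabla\Phi\|>0.9-1.1/4$, a contradiction. Thus $b\ge1/10$ and $e=1$.

At an internal node, put $z=x_i$. Then $\nabla_z\Phi=\pi(z)-m\nabla a$, where
\[
m=\psi_i'+(1-\vartheta)\phi'e^A+\frac{d\vartheta}{da}\big[g^A-\phi e^A-g^B+D_{i-1}+16+te^B\big].
\]
The bracket is nonnegative by the ranges in (i). Also $\ip u{\nabla a}\ge1/2$, so $m\ge4$ would imply $\ip u{\nabla_z\Phi}\le-1$. There are four cases.
\begin{itemize}
\item If $a<-1$, then $\|z\|>1/3$ and $\ip z{\nabla a}=a+1/(2q)<0$. The radial derivative of $\Phi$ is at least $\|z\|/q>1/\sqrt{10}$, which is impossible.
\item If $-1\le a\le1$, then $\vartheta=0$. The claim for $A$, with multiplier $\phi(a)$, gives $e^A=1$. Hence $m\ge4$, which is impossible.
\item If $1\le a\le w_i+1$, then $m\ge\psi_i'=4$, which is impossible.
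\item If $a>w_i+1$, then $\vartheta=1$. The claim for $B$ gives $e=e^B=1$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:post}
Let $v\sim\cN(0,I/k_0)$. Observe a bounded number of values $\ip{y_t}v$, each with fresh $\cN(0,1)$ noise. The $y_t$ may be adaptive, but satisfy $\sum_t\|y_t\|^2\le k_0^2/6400$. If $z$ is determined by the observations and $\|z\|\le1$, then $\PP(\ip vz\ge1/20)\le2\exp(-k_0/12800)$.
\end{lemma}

\begin{proof}
After $t$ observations, the posterior is Gaussian with covariance $\Gamma_t=(k_0I+\sum_{i\le t}y_iy_i^\top)^{-1}$. Its mean has conditionally $\cN(0,\Gamma_{t-1}-\Gamma_t)$ increments. Let $m,\Gamma$ be the final mean and covariance, and put $X=\Gamma_0-\Gamma$. Then $0\preceq X\preceq I/k_0$ and $\tr X\le\sum_t\|y_t\|^2/k_0^2\le1/6400$.

For each $y$, we have $\EE\exp(\ip ym-\frac12y^\top Xy)=1$. Following the standard method of mixtures, integrate over $y\sim\cN(0,k_0I)$:
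\[
1=\EE\Big[\det(I+k_0X)^{-1/2}\exp\big(\tfrac12m^\top(X+I/k_0)^{-1}m\big)\Big]
\ge\exp(-k_0/12800)\,\EE\exp(k_0\|m\|^2/4).
\]
Hence $\PP(\|m\|\ge1/40)\le\exp(-k_0/12800)$. Given the observations, $\ip{v-m}z$ is centered Gaussian with variance at most $1/k_0$. It exceeds $1/40$ with probability at most $\exp(-k_0/3200)$.
\end{proof}

\end{document}
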